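# How Many Expert Queries Does a Nash Equilibrium Cost in Large State Spaces? A Compatibility Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interactive Multi-Agent Imitation Learning (MAIL), a learner that never observes rewards queries experts who play a Nash equilibrium, and must output an approximate equilibrium. The guarantees of Viano et al. (2026) for large state spaces require the experts' policy to lie in a small class, and they ask whether structure in the game can replace this assumption. We determine the query complexity for general-sum Markov games with *arbitrary* experts, when the dynamics is known or can be learned without the experts. Suppose the rewards lie in a class $\mathcal R$ and the dynamics has pushforward coverability $\kappa$. Then $\widetilde\Theta(\kappa H^3\log|\mathcal R|/\epsilon^2)$ queries are necessary and sufficient to find a Markov $\epsilon$-Nash equilibrium, provided that $\log|\mathcal R|\gtrsim H^2+\log\kappa$ and $\epsilon\lesssim H^{-2}$. In linear games of dimension $d\ge H$, the rate is $\widetilde\Theta(H^4d^2/\epsilon^2)$. Our algorithm builds on the rewards compatibility framework of Lazzati, Mutti and Metelli: it scores every candidate reward, then returns a policy that scores as well as the experts on all of them. We also show that expert trajectories alone cannot remove the dependence on the number of states.

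## 1 Introduction

MAIL is the problem of learning an equilibrium of a game from experts who play one [1, 2]. Reproducing the experts' trajectories is not enough, because a deviating player can lead the others to states that the data never visit. This motivates the *interactive* setting, where the learner asks the experts what they would do. Their answers are the scarce resource.

Existing algorithms explore and then clone the experts. In tabular games, this achieves the optimal dependence on the accuracy, at a cost polynomial in the number of states [3]. In linear games, Viano et al. [4] use $\widetilde{\mathcal O}(H^7d^4/\epsilon^2)$ queries, assuming that the experts' policy is a limit of softmax-linear policies. That assumption excludes some equilibria, and they leave open whether a method can rely on the structure of the game alone [4, Appendix C].

Lazzati, Mutti and Metelli [5] met a similar obstacle in single-agent inverse reinforcement learning, where the expert's policy cannot be learned in a large state space. Their idea is to estimate instead how suboptimal the expert is under each candidate reward, a quantity they call *(non)compatibility*. They do not consider games, and they caution that optimizing an arbitrary compatible reward gives no guarantee.

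Our starting point is that one can optimize *all* compatible rewards at once. A common approximate equilibrium of these rewards exists, because the experts play one. The argument needs no convexity, so it applies to general-sum Nash equilibria. The work lies in estimating compatibility, which in a game contains a best response to an unknown and unstructured policy.

**Original Contributions.**

- We show that $S^{1-o(1)}$ expert trajectories can be necessary as $\epsilon\to0$, where $S$ is the number of states, even with three candidate rewards and horizon one (Section 3).
- We reduce the imitation of a Nash equilibrium to estimating compatibility, with uniform accuracy needed on one side only (Section 4).
- We give an algorithm, CoNI, whose query complexity does not depend on $S$ or on any policy class (Section 5).
- We prove a lower bound matching its leading term in $\kappa$, $H$, $\log|\mathcal R|$ and $\epsilon$. We also extend CoNI to learned dynamics and to queries at visited states (Section 6).

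Appendix A discusses related work. Appendices B–D contain the remaining proofs.

## 2 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$, $\mathrm{med}$ for the median of three numbers, and $\lesssim$ for inequality up to an absolute constant. The notation $\widetilde{\mathcal O}$ hides factors polylogarithmic in $n,A,H,\kappa,1/\epsilon,1/\delta$ and $\log|\mathcal R|$. It hides no dependence on $S$.

**Markov Games.** There are $n$ players, a finite state space of size $S$, a finite joint action space $\mathcal A=\prod_i\mathcal A_i$ of size $A$, and a horizon $H$. Let $x_h=(s_h,a_h)$, and let $x_0$ be a dummy symbol. The state at stage $h\in[H]$ is drawn from $p_h(\cdot|x_{h-1})$.

A *profile* $\pi$ consists of one Markov policy per player, and the players randomize independently. A reward is a function $r_h(x)\in[-1,1]$, and $J^\pi(r)=\mathbb E_\pi\sum_h r_h(x_h)$. We write
$$J_i^{*,\pi}(r)=\max_{\pi_i'}J^{\pi_i',\pi_{-i}}(r)$$
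for the best-response value of player $i$. Given the true rewards $r_1^E,\dots,r_n^E$, the *Nash gap* is
$$\mathrm{Gap}(\pi)=\max_{i\in[n]}\big\{J_i^{*,\pi}(r_i^E)-J^\pi(r_i^E)\big\}.$$

**Coverability and Linear Games.** The dynamics has *pushforward coverability* $\kappa$ [6, 7] if $\sum_s\max_x p_h(s|x)\le\kappa$ for all $h$. The distribution $\rho_h(s)\propto\max_xp_h(s|x)$ then satisfies $p_h(s|x)\le\kappa\rho_h(s)$.

In a *linear game*, transitions and rewards are linear in known features $\phi(s,a)\in\mathbb R^d$ of the state and the joint action. Any kernel of rank at most $d$ has $\kappa\le d$. Indeed, a barycentric spanner [8] expresses every row as a combination of at most $d$ rows with coefficients in $[-1,1]$, so the sum of these rows dominates all rows.

**Interactive MAIL.** The learner knows $p$ and a class $\mathcal R$ containing every $r_i^E$. It knows neither the true rewards nor the experts' profile $\pi^E$. A *query* at $(h,s)$ returns a fresh joint action drawn from $\pi_h^E(\cdot|s)$. Section 6.2 relaxes both the knowledge of $p$ and the freedom to query any state.

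**Definition 2.1 (PAC Algorithm).** An algorithm is $(\epsilon,\delta)$-PAC if, whenever $\mathrm{Gap}(\pi^E)=0$, it outputs a profile $\widehat\pi$ with $\mathrm{Gap}(\widehat\pi)\le\epsilon$ with probability at least $1-\delta$. Its *query complexity* $\tau$ is the largest number of queries it makes.

## 3 Limitations of the Existing Settings

This section explains two features of our formulation: the reward class and the queries.

**Expert-Averaged Linearity.** The structural assumption of [4] makes rewards and transitions linear only after averaging over the other players' expert actions. By itself, this is too weak.

Take $H=1$ and a uniform initial state, and hide an independent uniform $y_s\in\{1/4,3/4\}$ in each state. Player 1 picks $u\in\{\pm1\}$, and player 2 picks $b\in\{0,1\}$ and pays $u(b-y_s)$ to player 1. A uniform $u$ and $b\sim\mathrm{Ber}(y_s)$ form an equilibrium under which all expert-averaged rewards vanish. Yet at each unqueried state, player 1 can win $1/4$ in expectation against the learner. The game has value zero, so the expected Nash gap after $S/2$ queries is at least $1/16$. We therefore place the structure on the rewards themselves.

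**Learning from Trajectories.** A small reward class does not help if the learner only watches the experts.

**Theorem 3.1 (Trajectories Are Not Enough).** *Fix integers $q,S\ge1$, and let $\epsilon<\frac{3}{8(2q+1)^2}$ and $\delta<1/4$. There is a three-player game with $S$ states, $H=\kappa=1$ and $|\mathcal R|=3$ in which every $(\epsilon,\delta)$-PAC algorithm that uses only independent expert trajectories needs more than $S^{q/(q+1)}$ of them.*

There is no distribution shift in this game. The difficulty is that a few answers per state do not reveal how the experts randomize within a state. A learner must query some states many times, and our algorithm does so sparingly.

## 4 Rewards Compatibility in Games

### 4.1 Compatible Rewards

We apply the definition of [5] to each player.

**Definition 4.1.** The *(non)compatibility* of reward $r$ with profile $\pi$ for player $i$ is $\overline{\mathcal C}_{\pi,i}(r)=J_i^{*,\pi}(r)-J^\pi(r)$.

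**Example 4.1.** Two drivers each choose a side of the road, and the experts both keep left. This is compatible with the reward "1 if we choose the same side", and also with the zero reward. Solving the game for the zero reward may cause a collision. A profile that is an equilibrium for both rewards does not.

As in [5], we estimate the two terms separately. To treat them alike, add a dummy player $0$ with a single action, so that $J_0^{*,\pi}(-r)=-J^\pi(r)$. Define the set of *tasks* and their values by
$$\mathcal T=\{(i,r):i\in[n],r\in\mathcal R\}\cup\{(0,-r):r\in\mathcal R\},\qquad F_\pi(i,g)=J_i^{*,\pi}(g).$$
Then $\overline{\mathcal C}_{\pi,i}(r)=F_\pi(i,r)+F_\pi(0,-r)$. We call $(i,r_i^E)$ and $(0,-r_i^E)$, for $i\in[n]$, the *true tasks*.

### 4.2 From Compatibility to Imitation

Given estimates $\widehat F$ of $F_{\pi^E}$, choose
$$\widehat\pi\in\arg\min_\pi\ \max_{(i,g)\in\mathcal T}\big\{F_\pi(i,g)-\widehat F(i,g)\big\}.\tag{1}$$
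For finite $\mathcal R$, the minimum over profiles exists by compactness. Computing it requires no queries.

**Proposition 4.1.** *Suppose that $\widehat F\ge F_{\pi^E}-\epsilon/4$ on all tasks, and $\widehat F\le F_{\pi^E}+\epsilon/4$ on the true tasks. Then*
$$\mathrm{Gap}(\widehat\pi)\le\mathrm{Gap}(\pi^E)+\epsilon,\qquad J^{\widehat\pi}(r_i^E)\ge J^{\pi^E}(r_i^E)-\epsilon/2\quad\forall i\in[n].\tag{2}$$

*Proof.* The profile $\pi^E$ has objective value at most $\epsilon/4$ in (1), hence so does $\widehat\pi$. On the true tasks, $F_{\widehat\pi}\le\widehat F+\epsilon/4\le F_{\pi^E}+\epsilon/2$. Both claims follow. ∎

Only underestimation must be excluded for all rewards simultaneously. We design the estimator around this asymmetry.

## 5 CoNI: A Query-Efficient Algorithm for MAIL

CoNI (Compatibility-based Nash Imitation) has three phases. Its parameters $M,K,m,\iota$ are set in Appendix C, and $m,\iota$ are logarithmic.

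**Query phase.** For every stage, draw $M$ independent states $s_{h,1},\dots,s_{h,M}$ from $\rho_h$. Their indices form the states of a *reduced game*, which inherits rewards and expert behavior. It moves from $x$ to index $k$ with probability proportional to $p_h(s_{h,k}|x)/\rho_h(s_{h,k})$. Let $w_h(k|x)$ be $M$ times this probability.

A *probe* draws a uniform state of the reduced game and an independent level $j\in[m]$, with
$$\mathbb P(j)=2^{-j}/z,\qquad z=1-2^{-m}.$$
It then queries that state $2^j$ times, which costs at most $2m$ queries on average. Each stage receives two independent batches of $K$ probes. CoNI aborts if the total cost would exceed $8mHK$.

**Estimation phase.** All tasks use the same probes. Fix a task $(i,g)$, and write a joint action as $(c,b)$, where $c$ is the action of player $i$. Set $\widehat U_{H+1}=0$ and proceed backward in the reduced game, with $\widehat Q_h=g_h+\widehat U_{h+1}$.

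We use the empirical Bernstein lower confidence bound [9]. For an absolute constant $c_0\ge4$, it maps $N$ i.i.d. variables in $[-2H,2H]$, with mean $\mu$ and standard deviation $\sigma$, to a number $\mathrm{lcb}\in[-2H,2H]$. With probability at least $1-e^{-\iota}$,
$$\mu-c_0\sigma\sqrt{\iota/N}-c_0H\iota/N\le\mathrm{lcb}\le\mu.\tag{3}$$

Put $D=c_0H\iota$ and $t_j=D2^{-j}$. For a probe at $s$ with answers $b_1,b_2,\dots$, let
$$B_j=\max_c\ \mathrm{lcb}\big(\widehat Q_h(s,c,b_1),\dots,\widehat Q_h(s,c,b_{2^j})\big).$$
Make this sequence monotone and limit its increments:
$$Y_0=B_0,\qquad Y_j=\mathrm{med}\{Y_{j-1},\,B_j,\,Y_{j-1}+5D2^{-j/2}\}.$$
Given an *anchor* $u\in\mathbb R$, which is a guess of the value, define
$$X_j(u)=\mathrm{med}\{Y_j-t_j,\ u-t_j,\ Y_j\}.$$
A probe of level $j$ returns
$$Z(u)=X_0(u)+z2^j\big(X_j(u)-X_{j-1}(u)\big).\tag{4}$$
A batch of probes at states $s_1,\dots,s_K$ yields
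$$\mathrm{Est}(x,u)=u+\frac1K\sum_{k=1}^K w_h(s_k|x)\big(Z_k(u)-u\big).$$

The first batch gives the anchor $u_h(x)=\mathrm{Est}(x,0)$. The second gives $\widehat U_h(x)=\mathrm{Est}(x,u_h(x))$. Finally, $\widehat F(i,g)=\widehat U_1(x_0)$. If some $\widehat Q_h$ or $u_h$ leaves $[-2H,2H]$, set $\widehat F(i,g)=H$ instead.

**Imitation phase.** Return the profile (1).

**Theorem 5.1 (Query Complexity of CoNI).** *Let $\mathcal R$ be finite, let $\epsilon,\delta\in(0,1)$, and let $\pi^E$ be any profile. With probability at least $1-\delta$, the output of CoNI satisfies (2). Its query complexity is*
$$\tau\le\widetilde{\mathcal O}\left(\frac{\kappa H^3}{\epsilon^2}\big(\log|\mathcal R|+H^2\big)+\frac{\kappa H^5\log|\mathcal R|}{\epsilon}\right).$$
*In linear games, the same guarantee holds with*
$$\tau\le\widetilde{\mathcal O}\left(\frac{H^4d(d+H)}{\epsilon^2}+\frac{H^6d^2}{\epsilon}\right).$$

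The output is Markov and uses no correlation device. The experts need not play an exact equilibrium, and each player also nearly keeps the utility it has under $\pi^E$.

Two ingredients give the sharp power of $H$. First, the increments in (4) are nonnegative, so rare and expensive probes cannot cause a large underestimate. Second, the anchor reduces the second moment, summed over stages, from the immediate bound $\widetilde{\mathcal O}(\kappa H^3)$ to $\widetilde{\mathcal O}(\kappa H^2)$. The law of total variance controls only part of this sum. We control the rest by counting crossings between the value processes of two independent trajectories (Lemma C.4).

## 6 Statistical Barriers and Unknown Dynamics

### 6.1 The Limits of Interactive MAIL

**Theorem 6.1 (Lower Bound).** *Let $H\ge4$, $\epsilon\le2^{-10}$ and $\delta\le1/16$. Let $\kappa\ge4$ and $\log_2N\ge H+2\log_2(2\kappa)$. There are a two-player dynamics with coverability $\kappa$ and a class with $|\mathcal R|\le N$ for which every $(\epsilon,\delta)$-PAC algorithm has*
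$$\tau\ge\Omega\left(\frac{\kappa H^3\log N}{\epsilon^2}\right).$$
*For linear games with $d\ge6$, the bound is $\Omega(H^4d^2/\epsilon^2)$. Both bounds hold for zero-sum games and adaptive queries.*

In this range, CoNI is therefore minimax optimal up to logarithmic factors when $\epsilon\le H^{-2}$ and $\log N\ge H^2$. For linear games, the second condition reads $d\ge H$. CoNI chooses all its queries in advance, so adaptivity does not improve the worst-case rate in this regime.

### 6.2 Learning the Dynamics without the Experts

Suppose now that the learner runs episodes in which it controls all players, and may query only the current state. Call a model $\widehat p$ *$\beta$-accurate* if every joint policy induces trajectory laws under $p$ and $\widehat p$ within total variation $\beta$.

**Proposition 6.2.** *There is a number $P=\mathrm{poly}(\kappa,H,1/\epsilon,1/\delta,\log(nA|\mathcal R|))$ with the following property. Given a $(1/P)$-accurate model with coverability $\kappa$, the guarantee and query bound of Theorem 5.1 hold in this protocol, using at most $P$ episodes.*

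Reward-free exploration can supply the model. For example, suppose the dynamics has rank $d$, with factors in known finite classes $\Phi,\Upsilon$ whose pairs define transition kernels. With probability $1-\delta$, FLAMBE [10] returns a $\beta$-accurate model of rank at most $d$ from $\mathrm{poly}(d,A,H,1/\beta,\log(|\Phi||\Upsilon|/\delta))$ episodes. It makes no queries. In such games, neither the queries nor the episodes depend on $S$.

## 7 Conclusions

A general-sum Nash equilibrium can be imitated in a large state space with no assumption on the experts' policy. Estimating the compatibility of the candidate rewards suffices, and it attains the minimax query complexity in the regime of Section 6.1.

**Limitations.** The result is statistical: CoNI enumerates $\mathcal R$, and (1) is a nonconvex problem over all profiles. We do not know whether the two additional terms in Theorem 5.1 are necessary. Our linear setting also differs from that of [4], whose algorithm is computationally efficient, uses per-player features and needs no model of the dynamics. The rates $H^4d^2$ and $H^7d^4$ thus hold under different assumptions.

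**Future Directions.** It remains to find the exact rate for small reward classes, and to decide whether ordinary coverability can replace its pushforward version.

## References

[1] J. Tang, G. Swamy, F. Fang, Z. S. Wu. Multi-agent imitation learning: Value is easy, regret is hard. NeurIPS, 2024.

[2] T. Freihaut et al. Learning equilibria from data: Provably efficient multi-agent imitation learning. arXiv:2505.17610, 2025.

[3] T. Freihaut et al. Rate optimal learning of equilibria from data. arXiv:2510.09325, 2025.

[4] L. Viano, T. Freihaut, E. Nevali, V. Cevher, M. Geist, G. Ramponi. Multi-agent imitation learning with function approximation: Linear Markov games and beyond. arXiv:2602.22810, 2026.

[5] F. Lazzati, M. Mutti, A. M. Metelli. How does inverse RL scale to large state spaces? A provably efficient approach. NeurIPS, 2024.

[6] T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.

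[7] P. Amortila, D. J. Foster, A. Krishnamurthy. Scalable online exploration via coverability. ICML, 2024.

[8] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

[9] A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.

[10] A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.

[11] A. Bergerault, V. Cevher, N. Mehr. Matching multiple experts: On the exploitability of multi-agent imitation learning. arXiv:2602.21020, 2026.

[12] L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. J. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

[13] U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.

[14] K. Waugh, B. Ziebart, J. A. Bagnell. Computational rationalization: The inverse equilibrium problem. ICML, 2011.

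[15] J. Rust. Using randomization to break the curse of dimensionality. Econometrica, 1997.

[16] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

[17] M. Giles, T. Goda. Decision-making under uncertainty: Using MLMC for efficient estimation of EVPPI. Statistics and Computing, 2019.

[18] M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

[19] C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.

[20] K. Tian, W. Kong, G. Valiant. Learning populations of parameters. NeurIPS, 2017.

## A Related Works

**Imitation.** The works [1, 2, 3, 11] study the exploitability of imitating policies, and show that poor coverage obstructs non-interactive learning. Theorem 3.1 identifies an obstruction that persists when all states are covered. The closest work is [4], which poses the question studied here. For a single agent, [12] replaces policy realizability with value realizability. Its objective is the return, so it involves no best response to the learned policy.

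**Compatibility.** The compatibility functional, and the separate estimation of its two terms, come from [5]. There, the optimal value does not depend on the expert, whereas here that dependence is the main difficulty. Rule (1) also has precedents. Apprenticeship learning asks for the expert's return under every reward [13]. Waugh et al. [14] ask for no more regret than the demonstrations under every linear utility, for correlated play in one-shot games.

**Techniques.** The reduced game is Rust's random grid [15]. Randomized multilevel estimation appears in [16], and [17] applies multilevel methods to the expected maximum of conditional means. The total variance argument follows [18]. Lemma C.4 uses the discrete form of Tanaka's formula. Letting the reward select one of many hard subproblems comes from the lower bounds of [19, 5]. Moment matching for mixtures of coins is standard; see [20]. To our knowledge, the anchored monotone estimator and its analysis are new.

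## B Proof of Theorem 3.1

Let $k=2q+1$ and $y_l=l/k$ for $l\in\{0,\dots,k\}$. The initial state is uniform. Players 1 and 2 choose $a_1,a_2\in\{0,1\}$ and have zero reward.

Player 3 either *accepts*, for reward 0, or chooses a *challenge* $l\in\{0,\dots,k\}$. There are two candidate rewards $r^0,r^1$ for this player. Under $r^e$, challenge $l$ pays $-1$ if $l\equiv e\pmod2$, and otherwise pays
$$k^{-2}-(a_1-y_l)(a_2-y_l)\in[-1,1].$$

**The experts.** Given $e$, draw independently for each state a label $l_s\sim\mathrm{Bin}(k,1/2)$, conditioned on $l_s\equiv e$. Players 1 and 2 play $\mathrm{Ber}(y_{l_s})$, and player 3 accepts. A challenge of the other parity has mean $k^{-2}-(y_{l_s}-y_l)^2\le0$, so this is an equilibrium under $r^e$.

**No profile suits both rewards.** Consider a state where players 1 and 2 have means $\mu_1,\mu_2$. Let $y_l$ be nearest to their average. Then
$$(\mu_1-y_l)(\mu_2-y_l)\le\Big(\frac{\mu_1+\mu_2}2-y_l\Big)^2\le\frac1{4k^2}.$$
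The best-response values of player 3 under $r^0$ and $r^1$ thus sum to at least $3/(4k^2)$. Since $r^0+r^1\le0$ pointwise, every profile satisfies
$$\overline{\mathcal C}_{\pi,3}(r^0)+\overline{\mathcal C}_{\pi,3}(r^1)\ge\frac3{4k^2}>2\epsilon.$$

**The data do not reveal $e$.** The probability of any sequence of at most $q$ joint actions at $s$ is a polynomial in $l_s$ of degree at most $2q<k$. Every such polynomial $f$ satisfies $\sum_l(-1)^l\binom klf(l)=0$, so its mean is the same under both parities.

Hence the data have the same law under both values of $e$ on the event that no state occurs more than $q$ times. With $\tau\le S^{q/(q+1)}$ trajectories, this event has probability at least $1-\binom{\tau}{q+1}S^{-q}\ge1/2$. The two failure probabilities therefore sum to at least $1/2$, and some instance has failure probability at least $1/4$. ∎

## C Proof of Theorem 5.1

Let $\alpha=\epsilon/8$. For a task $(i,g)$, define $U_{H+1}=0$ and
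$$Q_h=g_h+U_{h+1},\qquad V_h(s)=\max_c\mathbb E_bQ_h(s,c,b),\qquad U_h(x)=\sum_sp_h(s|x)V_h(s),$$
where $b$ follows the experts at $(h,s)$. These functions are bounded by $H$, and $F_{\pi^E}(i,g)=U_1(x_0)$.

### C.1 The Reduced Game

**Lemma C.1.** *For some $M=\widetilde{\mathcal O}(\kappa^2H^4\log(2|\mathcal R|)/\alpha^2)$, the following holds with probability at least $1-\delta/2$. All weights satisfy $w_h\le2\kappa$, and the reduction changes $F_{\pi^E}$ by at most $\alpha$ on every task.*

*Proof.* Condition on the sample of stage $h-1$, and fix one of its at most $MA$ pairs $x$. The ratios $f_k=p_h(s_{h,k}|x)/\rho_h(s_{h,k})$ lie in $[0,\kappa]$ and have mean one. Hoeffding's inequality and a union bound over stages, pairs and tasks give
$$\frac1M\sum_kf_k\ge\frac12,\qquad\Big|\frac1M\sum_kf_k\big(V_h(s_{h,k})-U_h(x)\big)\Big|\le\frac{\alpha}{2H}.$$
The first inequality gives $w_h\le2\kappa$. Together, they show that the reduced kernel applied to $V_h$ is within $\alpha/H$ of $U_h$. Backward induction concludes. ∎

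Set
$$\iota=c_1\log\frac{nHMA}{\alpha\delta},\qquad L=\iota+\log|\mathcal R|,\qquad K=\Big\lceil c_2\kappa\iota^4\Big(\frac{H^2L+H^4}{\alpha^2}+\frac{H^4L}{\alpha}\Big)\Big\rceil,$$
where $c_1$ and then $c_2$ are sufficiently large constants. Let $m$ be the least integer with
$$\zeta:=22D2^{-m/2}\le\frac{\alpha}{4H}.$$
Then $2^m\lesssim H^4\iota^2/\alpha^2$, $m\le\iota$, and $A(m+1)e^{-\iota}\le2^{-m}$.

In Sections C.2 and C.3, we fix a task and a reduced game with $w_h\le2\kappa$. The symbols $p,Q,V,U$ refer to that game, so $p_h(s|x)=w_h(s|x)/M$.

### C.2 Two-Sided Accuracy

Let $\widehat V_h(s)=\max_c\mathbb E_b\widehat Q_h(s,c,b)$. Imagine that a probe draws $2^m$ answers independently of its level $j$, and reveals the first $2^j$. Let $\mathcal G$ be the event that (3) holds for all actions $c$ and all levels $0,\dots,m$. Then $\mathbb P(\mathcal G^c)\le2^{-m}$.

**Lemma C.2.** *Fix $s$, and fix $\widehat Q_h$ and $u$ bounded by $2H$ in absolute value. Then:*

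1. *$X_j$ is nondecreasing in $j$, and a probe of level $j$ has $-3D\le Z-u\le9D2^{j/2}$.*
2. *On $\mathcal G$, we have $B_j\le Y_j\le\widehat V_h(s)$ for all $j$.*
3. *$\mathbb EZ=\mathbb EX_m$, $\ \mathbb E|X_m-\widehat V_h(s)|\le\zeta$, and $\mathbb E(Z-u)^2\le162mD^2$.*

*Proof.* From level $j-1$ to $j$, each argument of the median defining $X_j$ increases by an amount in $[0,6D2^{-j/2}]$. The same is then true of $X_j$. Since $|X_0|\le2D$ and $|u|\le D$, item 1 follows.

On $\mathcal G$, inequality (3) gives $\widehat V_h(s)-3D2^{-j/2}\le B_j\le\widehat V_h(s)$. Inductively, $B_j-Y_{j-1}\le3D2^{-(j-1)/2}\le5D2^{-j/2}$. Thus $Y_j=\max\{Y_{j-1},B_j\}$, proving item 2.

Averaging (4) over the level telescopes to $X_m$. The error $|X_m-\widehat V_h(s)|$ is at most $4D2^{-m/2}$ on $\mathcal G$, and at most $18D$ always, so its mean is at most $\zeta$. The second moment follows from item 1 and $\mathbb E2^j\le2m$. ∎

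**Lemma C.3.** *Let $(q,\eta)$ be either $(\iota,\alpha)$ or $(L,1)$. With probability at least $1-4HMAe^{-q}$, for all $h$,*
$$\|u_h-U_h\|_\infty\le\eta,\qquad\|\widehat U_h-U_h\|_\infty\le\eta.$$

*Proof.* Condition on everything that determines $\widehat Q_h$ and the anchor of a batch, and suppose both are bounded by $2H$. The weights have mean one and are at most $2\kappa$. By Lemma C.2 and Bernstein's inequality, with probability at least $1-2e^{-q}$,
$$\Big|\mathrm{Est}(x,u)-\sum_sp_h(s|x)\widehat V_h(s)\Big|\le\zeta+\mathcal O\Big(D\sqrt{\frac{\kappa mq}K}+\frac{\kappa D2^{m/2}q}K\Big)\le\frac\eta H.$$
The last step uses the choice of $K$.

Take a union bound over pairs, batches and stages. Since $\|\widehat V_h-V_h\|_\infty\le\|\widehat U_{h+1}-U_{h+1}\|_\infty$, backward induction bounds both errors by $(H-h+1)\eta/H$. The induction also maintains the assumed bound $2H$. ∎

### C.3 A Sharp Lower Tail

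Fix a best response $c_h^*(s)$ attaining $V_h(s)$, and let the other players follow the experts. Write $\mathbb E_*$ for expectation over the resulting trajectory. Let $d_{h-1}(x)$ be the law of $x_{h-1}$, and $d_h(s)$ the law of $s_h$. Write $\mathbb E_{x|s}$ for expectation over $x_{h-1}$ given $s_h=s$. Define
$$\theta_h(s)=\frac{Md_h(s)}{2\kappa}\le1,\qquad\psi_h(s,t)=\mathbb E_{x|s}\min\{|V_h(s)-U_h(x)|,\,t\}.$$

**Lemma C.4 (Crossings).** *For every $t>0$, $\ \sum_h\mathbb E_*\big[\theta_h(s_h)\psi_h(s_h,t)^2\big]\le8tH$.*

*Proof.* For real numbers $v,u,y$, let
$$R(v,u,y)=|v-y|-|u-y|-\mathrm{sgn}(u-y)(v-u),\qquad\mathrm{sgn}(0)=0.$$
Convexity gives $R\ge0$. If $y$ lies weakly between $u$ and $v$, then $R\ge|v-y|$: it equals $2|v-y|$ when $y\ne u$, and $|v-y|$ when $y=u$.

Fix $h,s$. Draw $x,x'$ independently from the conditional law given $s$, and put $\xi=V_h(s)-U_h(x)$ and $\xi'=V_h(s)-U_h(x')$. Splitting $\psi_h$ according to the sign of $\xi$, and then using symmetry, gives
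$$\begin{aligned}\psi_h(s,t)^2&\le2\,\mathbb E\big[\min\{|\xi|,t\}\min\{|\xi'|,t\}\mathbf 1\{\xi\xi'>0\}\big]\\&\le4t\,\mathbb E\big[|\xi'|\,\mathbf 1\{\xi\xi'>0,\ |\xi'|\le|\xi|\}\big]\\&\le4t\,\mathbb E\,R\big(V_h(s),U_h(x),U_h(x')\big).\end{aligned}$$

Coverability lets us make $x'$ independent of $s$, because
$$\theta_h(s)\,\mathbb P(x'|s)=d_{h-1}(x')\frac{w_h(s|x')}{2\kappa}\le d_{h-1}(x').$$
Let primes now denote an independent trajectory, and put $\Gamma_h=\mathbb E_*|U_h(x_{h-1})-U_h(x'_{h-1})|$. The sign term in $R$ has mean zero, since $\mathbb E_*[V_h(s_h)|x_{h-1}]=U_h(x_{h-1})$. Therefore
$$\mathbb E_*[\theta_h\psi_h^2]\le4t\big(\mathbb E_*|V_h(s_h)-U_h(x'_{h-1})|-\Gamma_h\big).$$

We also have $V_h(s_h)=\mathbb E_*[g_h(x_h)+U_{h+1}(x_h)|s_h]$. Two applications of Jensen's inequality give
$$\mathbb E_*|V_h(s_h)-U_h(x'_{h-1})|\le\mathbb E_*|V_h(s_h)-V_h(s'_h)|\le2+\Gamma_{h+1}.$$
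Sum over $h$ and use $\Gamma_1=\Gamma_{H+1}=0$. ∎

**Lemma C.5.** *With probability at least $1-(4HMA+1)e^{-L}$, we have $\widehat U_1(x_0)\ge U_1(x_0)-\alpha$.*

*Proof.* For stage $h$, condition on the later stages and on the first batch of stage $h$. This determines the event
$$\mathcal E_h=\{\|\widehat Q_h-Q_h\|_\infty\le1,\ \|u_h-U_h\|_\infty\le1\}.$$
We first work on $\mathcal E_h$. Expectations over probes are conditional on this information.

**Comparison with a fixed best response.** Let $v(s)=\mathbb E_b\widehat Q_h(s,c_h^*(s),b)$. Then $|v(s)-V_h(s)|\le1$ and $v(s)\le\widehat V_h(s)\le v(s)+2$.

Define $X_j'=\min\{X_j,v(s)\}$, and define $Z'$ from $X'$ by (4). Capping a nondecreasing sequence can only reduce its first term and its increments, so $Z'\le Z$. The range and second-moment bounds of Lemma C.2 hold for $Z'$ by the same proof. Moreover, $\mathbb EZ'=\mathbb EX_m'\ge v(s)-\zeta$.

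For probe $k$ of the second batch, located at $s$, put
$$G_{h,k}=\sum_xd_{h-1}(x)w_h(s|x)\big(Z'(u_h(x))-u_h(x)\big)=Md_h(s)\,\mathbb E_{x|s}\big[Z'(u_h(x))-u_h(x)\big].$$
Then $G_{h,k}\ge-6\kappa D$. The weights are nonnegative, and $\mathbb E_*v(s_h)=\mathbb E_*[g_h+\widehat U_{h+1}]$. Hence
$$\mathbb E_*\widehat U_h\ge\mathbb E_*g_h+\mathbb E_*\widehat U_{h+1}-\zeta+\frac1K\sum_k(G_{h,k}-\mathbb EG_{h,k}).$$
If all events $\mathcal E_h$ hold, summing yields
$$\widehat U_1(x_0)\ge U_1(x_0)-\frac\alpha4+\frac1K\sum_{h,k}(G_{h,k}-\mathbb EG_{h,k}).\tag{5}$$

**Second moment.** Fix $s,x$, and abbreviate $v=v(s)$, $u=u_h(x)$ and $\Delta=|V_h(s)-U_h(x)|$. Thus $|u-v|\le\Delta+2$. Let $\sigma_h(s)$ be the standard deviation of $Q_h(s,c_h^*(s),b)$, and set $\gamma_j=c_0(\sigma_h(s)+1)\sqrt{\iota2^{-j}}$.

On $\mathcal G$, inequality (3) for the action $c_h^*(s)$ and Lemma C.2 give
$$v-\gamma_j-t_j\le Y_j\le v+2.$$
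Consider
$$W_j:=X_j'+t_j=\min\big\{\mathrm{med}\{Y_j,u,Y_j+t_j\},\ v+t_j\big\}.$$
The median is at least $Y_j$, at least $\min\{u,Y_j+t_j\}$, and at most $\max\{u,Y_j\}$. It follows that
$$|W_j-v|\le\gamma_j+\min\{\Delta+2,t_j\}.$$
The event $\mathcal G$ does not depend on $x$. Averaging over $x$ therefore gives
$$\mathbb E_{x|s}|W_j-v|\le e_j:=\gamma_j+\psi_h(s,t_j)+\min\{2,t_j\}.$$

Since $2^j(t_{j-1}-t_j)=D$, a probe of level $j$ satisfies
$$Z'=W_0+z2^j(W_j-W_{j-1})-t_m.$$
Also $\mathbb E_{x|s}|u-v|\le e_0$ because $\Delta\le t_0$, and $t_m\le1\le e_0$. So, on $\mathcal G$,
$$|\mathbb E_{x|s}[Z'-u]|\le3e_0+2^j(e_j+e_{j-1}).$$
Level $j$ has probability at most $2^{1-j}$. The event $\mathcal G^c$ contributes at most $2^{-m}\cdot162mD^2\le m$ to the second moment. Using $2^j\min\{2,t_j\}^2\le2D$, we obtain
$$\mathbb E\big(\mathbb E_{x|s}[Z'-u]\big)^2\lesssim m+\sum_{j=0}^m2^je_j^2\lesssim m\iota\big(\sigma_h(s)^2+H\big)+\sum_{j=0}^m2^j\psi_h(s,t_j)^2.$$

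The probed state is uniform, and $\frac1M(Md_h(s))^2=2\kappa d_h(s)\theta_h(s)$. Hence
$$\mathbb EG_{h,k}^2\lesssim\kappa\,\mathbb E_*\Big[m\iota\big(\sigma_h(s_h)^2+H\big)+\sum_{j=0}^m2^j\theta_h(s_h)\psi_h(s_h,t_j)^2\Big].$$
The right side is deterministic.

The differences $Q_h(x_h)-V_h(s_h)$ are orthogonal increments of the Doob martingale of the return, so $\sum_h\mathbb E_*\sigma_h^2\le H^2$. By Lemma C.4, each level contributes at most $8\cdot2^jt_jH=8DH$ after summing over $h$. The bounds on $\mathbb EG_{h,k}^2$ thus sum over $h$ to at most
$$\Sigma=c_3\kappa m\iota H^2,$$
for a sufficiently large absolute constant $c_3$.

**Concentration.** Set $G_{h,k}=0$ outside $\mathcal E_h$, and let $\lambda=\alpha/(4\Sigma)\le1/(6\kappa D)$. Use $e^{-y}\le1-y+y^2$ for $y\ge-1$, and condition successively on the stages. This gives
$$\mathbb E\exp\Big(-\lambda\sum_{h,k}(G_{h,k}-\mathbb EG_{h,k})\Big)\le\exp(\lambda^2K\Sigma).$$
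The last term of (5) is therefore below $-\alpha/2$ with probability at most $\exp(-K\alpha^2/(16\Sigma))\le e^{-L}$. Lemma C.3, with $(q,\eta)=(L,1)$, bounds the probability that some $\mathcal E_h$ fails. ∎

### C.4 Conclusion of the Proof

Apply Lemma C.5 to all $(n+1)|\mathcal R|$ tasks. Apply Lemma C.3, with $(q,\eta)=(\iota,\alpha)$, to the at most $2n$ true tasks.

Each probe costs at most $2^m\le K/\iota$, and the total cost has mean at most $4mHK$. By a Chernoff bound, CoNI aborts with probability at most $e^{-\iota}$. These failure probabilities sum to at most $\delta/2$.

Together with Lemma C.1, this establishes the hypotheses of Proposition 4.1, since $2\alpha=\epsilon/4$. The query bound is $8mHK$.

For a linear game, the admissible rewards at each stage form the unit ball, in supremum norm, of a space of dimension at most $d$. The whole class thus has an $\epsilon/(8H)$-cover of log-size at most $dH\log(1+16H/\epsilon)$. Replacing a reward by its nearest cover element changes every $F_\pi$ by at most $\epsilon/8$. Run CoNI on the cover with accuracy $\epsilon/2$, and use $\kappa\le d$. ∎

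## D Proofs for Section 6

### D.1 Proof of Theorem 6.1

**Instances.** Let $T=\lfloor H/4\rfloor$ and $\beta=512\epsilon/T\le1/2$, and fix integers $k_1,k_2\ge1$. There are an initial state $s_0$, test states $(j,l)\in[k_1]\times[k_2]$, and absorbing states $s_+,s_-,s_E$.

Player 1 has actions $\{0,\dots,k_1\}$. The *sign* $u$ of its action is $+1$ for action 0 and $-1$ otherwise. Player 2 chooses $b\in\{0,1\}$.

- At $s_0$, action 0 leads to $s_E$. Action $j\ge1$ enters *branch* $j$, at a state $(j,l)$ with $l$ uniform.
- At $(j,l)$, action $b=1$ leads to $s_u$. Action $b=0$ stays in branch $j$ and redraws $l$.
- The test stages are $2,\dots,T+1$. After them, transitions into a branch are redirected to $s_E$.

The coverability is at most $k_1+3$.

For $v\in\{\pm1\}^{T\times k_1\times k_2}$, indexed by test stages and test states, let $y_{h,j,l}=(1+\beta v_{h,j,l})/(4T)$. The first expert always plays 0. The second plays $\mathrm{Ber}(y_{h,j,l})$ at test states during test stages, and 0 elsewhere.

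For each branch $j$, define a zero-sum game through the reward $r^{j,v}$ of player 1:

- at stage 1, it is $-1$ for entering a branch other than $j$;
- at a test stage $h$ and any test state $(j',l)$, it is $-uTy_{h,j,l}$;
- during the last $T$ stages, it is $\pm1$ in $s_\pm$;
- otherwise, it is zero.

This reward depends only on $j$ and on the $Tk_2$ signs of branch $j$. So $\mathcal R=\{\pm r^{j,v}\}$ has at most $2k_12^{Tk_2}$ elements.

If player 2 plays $b=1$ with probability $f$ at a test state, that stage is worth $uT(f-y_{h,j,l})$ to player 1, including the payoff from absorption. Against the expert, branch $j$ is therefore worth zero. Any other branch is worth at most $-1+T\beta/2\le0$. Thus *the same experts form an equilibrium of value zero for every $j$.*

**A good profile reveals $v$.** Let $f_{h,j,l}$ be the probability of $b=1$ under the output profile. Guess each $v_{h,j,l}$ by the sign of $f_{h,j,l}-1/(4T)$, breaking ties arbitrarily. Let $\mathrm{err}_j$ be the fraction of wrong guesses in branch $j$.

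Under $r^{j,v}$, player 1 can enter branch $j$ and choose the best sign at every test state. This earns
$$G=T\sum_h\omega_h\frac1{k_2}\sum_l|f_{h,j,l}-y_{h,j,l}|,$$
where $\omega_h$ is the probability of still being in the branch at stage $h$.

Suppose the Nash gap is at most $\epsilon$. The game has value zero, so $G\le2\epsilon$. The probability of absorption in $s_\pm$ is
$$\sum_h\omega_h\frac1{k_2}\sum_lf_{h,j,l}\le\frac12+\frac GT\le\frac34.$$
Hence $\omega_h\ge1/4$ at every test stage. Each wrong guess has $|f-y|\ge\beta/(4T)$, so $G\ge T\beta\,\mathrm{err}_j/16$. This gives $\mathrm{err}_j\le1/16$.

The answers to queries do not depend on which branch defines the reward. A PAC algorithm therefore satisfies $\mathbb E_v\mathrm{err}_j\le1/16+\delta\le1/8$ for every $v$ and every $j$.

**Information bound.** Flipping one coordinate of $v$ affects only queries at the corresponding stage and state. Each such query contributes KL divergence at most $4\beta^2/T$, by the inequality $\mathrm{KL}(\mathrm{Ber}(y),\mathrm{Ber}(y'))\le(y-y')^2/(y'(1-y'))$.

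Average over a uniform $v$ and over the $Tk_1k_2$ coordinates. The chain rule for KL divergence, Pinsker's inequality and Jensen's inequality bound the average total variation between neighboring transcript laws by $\sqrt{2\beta^2\tau/(T^2k_1k_2)}$. A test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$. Thus
$$\frac18\ge\frac12\Big(1-\sqrt{\frac{2\beta^2\tau}{T^2k_1k_2}}\Big),\qquad\text{so}\qquad\tau\ge\Omega\Big(\frac{T^4k_1k_2}{\epsilon^2}\Big).$$

**Choice of parameters.** For the first claim, take $k_1=\lfloor\kappa\rfloor-3$ and $k_2=\lfloor\log_2(N/(2k_1))/T\rfloor$. The assumption on $N$ gives $k_2\ge1$ and $Tk_2\ge\frac14\log_2N$.

For the second claim, concatenate three blocks of features:

- the one-hot encoding of the destination, which is a branch or an absorbing state;
- $u$ times the $l$-th basis vector at test state $(j,l)$, and zero elsewhere;
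- one coordinate equal to $\pm1$ at $s_\pm$, and zero elsewhere.

Transitions and rewards are linear in these $k_1+k_2+4$ features. Take $k_1=k_2=\lfloor(d-4)/2\rfloor$. ∎

### D.2 Proof of Proposition 6.2

**Exact model.** Let $\gamma=\epsilon/(32H^2)$. Among the stage-$h$ state distributions attainable by joint policies, choose $\bar d_h$ to maximize
$$\sum_s\rho_h(s)\log\big(d(s)+\gamma\rho_h(s)\big),$$
where the sum is over the support of $\rho_h$. The attainable set is convex and compact. First-order optimality gives, for every attainable $d$,
$$\sum_s\frac{\rho_h(s)d(s)}{\bar d_h(s)+\gamma\rho_h(s)}\le1.$$
Hence every policy visits $\mathcal B_h=\{s:\bar d_h(s)<\gamma\rho_h(s)\}$ with probability at most $2\gamma$.

Replace the experts by a fixed joint action on each $\mathcal B_h$. This changes every task value by at most $4\gamma H^2=\epsilon/8$. Run CoNI for the modified experts, with accuracy $\epsilon/2$ and confidence $\delta/3$.

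To draw a state from $\rho_h$, first decide by a coin flip whether it belongs to $\mathcal B_h$. If it does, sample it offline, since it needs no query. Otherwise, run episodes with state law $\bar d_h$ until one is accepted, accepting $s\notin\mathcal B_h$ with probability $\gamma\rho_h(s)/\bar d_h(s)$. This produces the correct law using at most $1/\gamma$ episodes in expectation.

The number of queries assigned to each index of the reduced game is independent of the sampled states. We can therefore draw these numbers first, and make the queries when each state is accepted. By Markov's inequality, $E=\lceil3HM/(\gamma\delta)\rceil$ episodes suffice except with probability $\delta/3$.

**Approximate model.** Run this procedure for a $\beta$-accurate model $\widehat p$. The real episodes can be coupled with episodes from $\widehat p$ so that they all agree, except with probability $E\beta$. Every task value of every profile differs between the two models by at most $2H\beta$.

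Take $\beta\le\min\{\delta/(3E),\epsilon/(32H)\}$. With probability at least $1-\delta$, the true tasks then satisfy
$$F_{\widehat\pi}-F_{\pi^E}\le\frac\epsilon4+\frac\epsilon8+4H\beta\le\frac\epsilon2,$$
which gives (2). So $P=\max\{3E/\delta,\,32H/\epsilon\}$ suffices. ∎
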